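# The price of stationarity in first passage mean-variance problems for finite semi-Markov decision processes

Claude

*Autonomous unpublished manuscript*

Huang and Huang minimized the variance of a first passage reward over the deterministic stationary policies with a prescribed mean function. We determine how much the restriction to stationary policies can cost, even for the best choice of that function. The model is finite, with $n$ states outside the target set and a nonnegative cost rate. It is either discounted or absorbed under every policy. The loss is the ratio of the second moments of the cost under the best stationary policy and under a history-dependent policy. Its worst case has exact order $n$ for deterministic and exact order $\sqrt n$ for randomized stationary policies. Without discounting, the order $\sqrt n$ can be achieved with no increase of the mean cost, whereas matching the mean exactly has a worst-case loss between the orders $n^{3/4}$ and $n$. With discounting, either requirement makes the loss unbounded already for $n=3$.

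*Keywords:* semi-Markov decision processes, first passage time, mean-variance problem, history-dependent policy, randomized stationary policy

*Classification:* 90C40, 60K15

## 1. INTRODUCTION

Mean-variance optimization goes back to Markowitz [12]. It is difficult in Markov decision processes (MDPs) because the variance does not obey the usual optimality principle [15]. One remedy is to fix the mean at every initial state and to optimize over stationary policies. This has been done for discrete-time MDPs (DTMDPs) in [10, 16] and for continuous-time MDPs (CTMDPs) in [5, 6]. Huang and Huang [7] treated the first passage mean-variance (FPMV) problem for semi-Markov decision processes (SMDPs). They showed that, once the mean function $g$ is fixed, minimizing the second moment is an ordinary expected cost problem.

Policies that use the history can do better. Mannor and Tsitsiklis [11, Theorem 2] give a two-stage example in which such a policy has zero variance while no Markov policy with the same mean does. Piribauer, Sankur and Baier [13] compute optimal finite-memory policies for variance-penalized first passage problems with nonnegative weights. Iancu, Petrik and Subramanian [8] study the factors by which nested risk measures approximate static ones on a scenario tree. These works do not determine how the advantage of history grows with the number of states, and we know of no published result that does.

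The purpose of this paper is to find that growth. By the example in [11], a ratio of variances can be infinite. We therefore compare second moments, which are the objective in the equivalent form of the FPMV problem [7, (12)]. We consider finite models with a nonnegative cost rate and $n$ states outside the target set, under the contraction condition in Assumption 2.1. The results are as follows.

1. One deterministic stationary policy is within a factor $4n+2$ of all policies at all initial states. One randomized stationary policy is within a factor $27\sqrt n$ (Theorem 3.3).
2. Both orders are exact, even in models that satisfy the assumptions of [7]. The better policy needs one bit of memory, and its mean function is feasible for the FPMV problem (Proposition 4.3).
3. Without discounting, the factor $27\sqrt n$ can be attained at a given initial state without increasing the mean cost (Theorem 3.4). With discounting, no factor depending only on $n$ suffices for this (Proposition 4.7).
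4. Without discounting, reproducing the mean exactly is strictly more expensive. The worst loss of randomized stationary policies is then at least of order $n^{3/4}$ and at most of order $n$ (Proposition 4.5 and Theorem 3.4). We do not close this last gap.

The proofs use three known ideas. The deterministic policy optimizes a nested criterion in the manner of [14]. The randomized policy is an equilibrium in the sense of time-inconsistent control [3]. Applying the Cauchy–Schwarz inequality to at most $n$ increments of a mean function goes back to Aldous and Shepp [1]. The square root arises because a suitable equilibrium satisfies two different estimates. Each alone gives a loss of order $n$, and together they give $\sqrt n$.

Section 2 describes the model. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 covers DTMDPs and CTMDPs, and Section 6 concludes.

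## 2. THE CONTROL MODEL

We use the model of [7],
$$\{E,\ B,\ (A(x),x\in E),\ Q(\cdot,\cdot|x,a),\ r(x,a),\ \alpha(x,a)\},\tag{1}$$
with a finite state space $E$ and finite action sets $A(x)$. Here $B$ is the target set, $n:=|B^c|$, and $Q(\cdot,\cdot|x,a)$ is the joint law of the sojourn time $\Theta$ and the next state $Y$. Expectation under this law is written $\mathbb E_{x,a}$. We read $r$ as a cost rate, and $\alpha$ is the discount rate. Put
$$\beta:=e^{-\alpha(x,a)\Theta},\qquad C:=r(x,a)\int_0^\Theta e^{-\alpha(x,a)t}\,dt .$$
Functions on $B^c$ are extended by zero to $B$. The following assumption is in force throughout.

**Assumption 2.1.** There are $\rho\in(0,1)$ and a function $w\ge1$ on $B^c$ such that, for all $x\in B^c$ and $a\in A(x)$,

(i) $r(x,a)\ge0$, $\alpha(x,a)\ge0$, $Q(0,E|x,a)<1$ and $\mathbb E_{x,a}C^2<\infty$;

(ii) $\mathbb E_{x,a}[\beta^2w^2(Y)]\le\rho^2w^2(x)$.

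**Remark 2.2.** (a) If $\alpha>0$, as in [7], then (ii) follows from (i) with $w=1$. It also holds if every deterministic stationary policy reaches $B$ almost surely. In that case take for $w^2$ the maximal expected number of jumps needed to reach $B$; see [2, Section 2.2].

(b) A sign condition on $r$ is needed. If chance chooses a cost $\pm1$ and the controller then chooses a cost $\pm1$ in a common state, history makes the total zero, and no stationary policy does.

**Definition 2.3.** A *policy* chooses the action $A_k$ at the $k$th jump epoch $T_k$ by a stochastic kernel given $(T_0,J_0,A_0,\dots,T_k,J_k)$, where $J_k$ is the $k$th state. It is *randomized stationary* if this kernel is a fixed $\varphi(\cdot|J_k)$, and *deterministic stationary* if $A_k=f(J_k)$. The three classes are denoted by $\Pi\supset\Phi\supset F$.

Let $N$ be the first index with $J_N\in B$, and let $C_k,\beta_k$ be the values of $C,\beta$ in the $k$th sojourn. Define
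$$D_k:=I_{\{k<N\}}\prod_{i<k}\beta_i,\qquad c_k:=D_kC_k,\qquad R:=\sum_{k\ge0}c_k .$$
Thus $R$ is the discounted cost up to the first passage time $\tau_B$. Its mean, second moment and variance under $\pi\in\Pi$, starting from $x$, are $V(x,\pi)$, $V^{(2)}(x,\pi)$ and $\sigma^2(x,\pi)$. Assumption 2.1 gives
$$\mathbb E_x^\pi D_k^2\le\rho^{2k}w^2(x),\tag{2}$$
so all three are finite.

For $\varphi\in\Phi$, write $g=V(\cdot,\varphi)$, $u=V^{(2)}(\cdot,\varphi)$ and
$$g_a(x):=\mathbb E_{x,a}[C+\beta g(Y)],\qquad u_a(x):=\mathbb E_{x,a}[C^2+2C\beta g(Y)+\beta^2u(Y)].$$
Conditioning on the first jump, as in [7, 15], gives
$$g(x)=\sum_a\varphi(a|x)g_a(x),\qquad u(x)=\sum_a\varphi(a|x)u_a(x).\tag{3}$$
These systems are contractions in the supremum norms weighted by $w$ and $w^2$, respectively. Hence they determine $g$ and $u$, and both depend continuously on $\varphi$.

The FPMV problem minimizes $\sigma^2$, or equivalently $V^{(2)}$, over $F_g:=\{f\in F:V(\cdot,f)=g\}$. The sets $F_g$ cover $F$, so the least second moment available from any choice of $g$ is $\min_{f\in F}V^{(2)}(x,f)$. Let $\Gamma_F(n)$ be the least constant such that
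$$\min_{f\in F}V^{(2)}(x,f)\le\Gamma_F(n)\inf_{\pi\in\Pi}V^{(2)}(x,\pi)$$
for every $x$ in every model with at most $n$ states outside $B$. Define $\Gamma_\Phi(n)$ in the same way with $\Phi$ in place of $F$.

## 3. MAIN RESULTS

### 3.1. A maximal inequality

Fix $x\in B^c$, $\pi\in\Pi$ and a function $h\ge0$ on $B^c$, and write $\mathbb E=\mathbb E_x^\pi$. Put
$$G_k:=D_kh(J_k),\qquad G^*:=\sup_kG_k,\qquad \Delta_k:=c_k+G_{k+1}-G_k .$$
Let $\nu_y$ be the first $k<N$ with $J_k=y$, or $\infty$ if there is none. Quantities with an infinite index are taken to be zero. Set
$$S_1:=\sum_{y\in B^c}G_{\nu_y}^2,\qquad S_2:=G_0^2+\sum_{k\ge0}\Delta_k^2,$$
$$W:=V^{(2)}(x,\pi),\qquad H:=W+2\sqrt{W\,\mathbb E(G^*)^2}.$$
Since $G^*\le\max h$, the number $H$ is finite.

**Lemma 3.1.**

(a) $(G^*)^2\le\min\{S_1,\ nS_2,\ 2\sqrt{S_1S_2}\}$.

(b) $\mathbb E\sum_k(c_k^2+2c_kG_{k+1})\le H$.

(c) If $\mathbb E(G^*)^2\le\gamma H$ for some $\gamma\ge0$, then $H\le(4\gamma+2)W$.

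*Proof.* (a) Call $k$ a record if $k=0$ or $G_k>\max_{i<k}G_i$. Since $D_k$ is nonincreasing, every record is a first visit to a state of $B^c$. So there are at most $n$ records $0=k_0<\dots<k_l$, and
$$(G^*)^2=G_{k_l}^2\le\sum_iG_{k_i}^2\le S_1.$$
Let $\xi_0:=G_0$ and $\xi_i:=G_{k_i}-G_{k_{i-1}}$. For $i\ge1$,
$$0<\xi_i\le G_{k_i}-G_{k_i-1}\le\Delta_{k_i-1},$$
and therefore $\sum_i\xi_i^2\le S_2$. The other two bounds follow by applying the Cauchy–Schwarz inequality to
$$G^*=\sum_i\xi_i\qquad\text{and}\qquad(G^*)^2\le2\sum_iG_{k_i}\xi_i.$$

(b) As $c_k\ge0$, the sum is at most $R^2+2RG^*$. Apply the Cauchy–Schwarz inequality.

(c) We have $H\le W+2\sqrt{\gamma WH}\le W+2\gamma W+H/2$. □

### 3.2. An equilibrium policy

We next find a stationary policy whose mean function controls both $S_1$ and $S_2$ along the paths of any other policy. At each state it minimizes $u+g^2+2\lambda g$ over one-step deviations. The term $g^2$ produces the bound on $S_2$. The multiplier $\lambda$ is needed only when the mean is constrained.

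**Lemma 3.2.** Let $x_0\in B^c$, $m\in\mathbb R$, and let $I$ be a compact interval containing $0$. Suppose that $I=\{0\}$ or $\alpha\equiv0$. Then there are $\varphi\in\Phi$ and $\lambda\in I$ such that $g=V(\cdot,\varphi)$ and $u=V^{(2)}(\cdot,\varphi)$ have the following properties.

(a) $\lambda(g(x_0)-m)=\max_{\lambda'\in I}\lambda'(g(x_0)-m)$.

(b) For every $x\in B^c$, $\pi\in\Pi$ and stopping time $\nu$, in the notation of Section 3.1 with $h=g$,
$$\mathbb E\Big[D_\nu^2u(J_\nu)+G_\nu^2+\sum_{k\ge\nu}\Delta_k^2+2\lambda\Big(G_\nu-\sum_{k\ge\nu}c_k\Big)\Big]\le2H.\tag{4}$$

*Proof.* Given $(\varphi,\lambda)\in\Phi\times I$, consider all pairs $(\varphi',\lambda')$ such that $\lambda'$ attains the maximum in (a) and each $\varphi'(\cdot|x)$ is supported on the minimizers of
$$a\mapsto u_a(x)+2(g(x)+\lambda)g_a(x).$$
This correspondence has nonempty convex values and a closed graph, and $\Phi\times I$ is compact and convex. By Kakutani's theorem [9] it has a fixed point. There (a) holds, and (3) gives
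$$u(x)\le u_a(x)+2(g(x)+\lambda)\,\mathbb E_{x,a}\zeta,\qquad \zeta:=C+\beta g(Y)-g(x),$$
for all $x$ and $a$. Substituting $2g(x)\zeta=(C+\beta g(Y))^2-g^2(x)-\zeta^2$, we obtain
$$(u+g^2)(x)\le\mathbb E_{x,a}\big[2(C^2+2C\beta g(Y))+\beta^2(u+g^2)(Y)-\zeta^2+2\lambda\zeta\big].$$

Apply this at $(J_k,A_k)$ and multiply by $D_k^2I_{\{\nu\le k\}}$. If $\lambda\ne0$, then $\alpha\equiv0$ and $D_k^2=D_k$. With $Z_k:=D_k^2(u+g^2)(J_k)$, it follows that
$$\mathbb E\big[I_{\{\nu\le k\}}(Z_k-Z_{k+1}+\Delta_k^2-2\lambda\Delta_k)\big]\le2\,\mathbb E[c_k^2+2c_kG_{k+1}].$$
Sum over $k$. The series converge absolutely by (2). Telescoping and Lemma 3.1(b) give (4). □

### 3.3. The loss of stationary policies

**Theorem 3.3.** In a finite model satisfying Assumption 2.1, the following assertions hold.

(a) There is $f\in F$ with $V^{(2)}(x,f)\le(4n+2)V^{(2)}(x,\pi)$ for all $x\in B^c$ and $\pi\in\Pi$.

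(b) There is $\varphi\in\Phi$ with $V^{(2)}(x,\varphi)\le27\sqrt n\,V^{(2)}(x,\pi)$ for all $x\in B^c$ and $\pi\in\Pi$.

Both orders are exact: for $n\ge64$,
$$\frac n{600}\le\Gamma_F(n)\le4n+2,\qquad\frac{\sqrt n}{400}\le\Gamma_\Phi(n)\le27\sqrt n.\tag{5}$$

*Proof.* (a) By Minkowski's inequality and Assumption 2.1(ii), the right side of
$$v(x)=\min_a\big(\mathbb E_{x,a}(C+\beta v(Y))^2\big)^{1/2}$$
is a $\rho$-contraction in the supremum norm weighted by $w$. Let $v\ge0$ be the solution and let $f$ attain the minimum. Jensen's inequality gives $v(x)\ge\mathbb E_{x,f(x)}[C+\beta v(Y)]$, so $V(\cdot,f)\le v$. Consequently,
$$v^2(x)\ge\mathbb E_{x,f(x)}[C^2+2C\beta V(Y,f)+\beta^2v^2(Y)].$$
Iterating this inequality and using (3) gives $V^{(2)}(\cdot,f)\le v^2$.

Now fix $x$ and $\pi$, and take $h=v$. For every state $y\in B^c$ and every action $a$,
$$v^2(y)\le\mathbb E_{y,a}[C^2+2C\beta v(Y)+\beta^2v^2(Y)].$$
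Summing as in Lemma 3.2 gives $\mathbb EG_\nu^2\le H$ for every stopping time $\nu$. Hence $v^2(x)\le H$ and $\mathbb E(G^*)^2\le\mathbb ES_1\le nH$. Lemma 3.1(c) proves (a).

(b) Take $\varphi$ from Lemma 3.2 with $I=\{0\}$, and fix $x$ and $\pi$. With $\nu=0$, (4) reads
$$u(x)+\mathbb ES_2\le2H.$$
With $\nu=\nu_y$ it gives $\mathbb EG_{\nu_y}^2\le H$, because $u\ge g^2$. Thus $\mathbb ES_1\le nH$. By Lemma 3.1(a) and the Cauchy–Schwarz inequality,
$$\mathbb E(G^*)^2\le2\sqrt{\mathbb ES_1\,\mathbb ES_2}\le\sqrt{8n}\,H.$$
Lemma 3.1(c) now yields
$$u(x)\le2H\le(8\sqrt{8n}+4)W\le27\sqrt n\,W.\tag{6}$$

The lower bounds in (5) are proved in Proposition 4.3. □

Without discounting, the mean can be controlled at the same time.

**Theorem 3.4.** Consider a finite model satisfying Assumption 2.1 with $\alpha\equiv0$. Let $x\in B^c$ and $\pi\in\Pi$.

(a) There is $\varphi\in\Phi$ with $V(x,\varphi)\le V(x,\pi)$ and $V^{(2)}(x,\varphi)\le27\sqrt n\,V^{(2)}(x,\pi)$.

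(b) There is $\varphi\in\Phi$ with $V(x,\varphi)=V(x,\pi)$ and $V^{(2)}(x,\varphi)\le(16n+4)V^{(2)}(x,\pi)$.

*Proof.* (a) Apply Lemma 3.2 with $x_0=x$, $m=V(x,\pi)$ and $I=[0,\Lambda]$. With $\nu=0$ we get
$$u(x)+\mathbb ES_2+2\Lambda(g(x)-m)^+\le2H.\tag{7}$$
Next let $\nu=\nu_y$ and $p:=P_x^\pi(\nu<\infty)$, so that $G_\nu=g(y)I_{\{\nu<\infty\}}$. If $\mathbb EG_\nu\ge\mathbb E\sum_{k\ge\nu}c_k$, then (4) and $\lambda\ge0$ give $\mathbb EG_\nu^2\le H$. Otherwise
$$g(y)p\le\mathbb E[RI_{\{\nu<\infty\}}]\le\sqrt{Wp},$$
and again $\mathbb EG_\nu^2=g^2(y)p\le W\le H$.

So $\mathbb ES_1\le nH$ and $\mathbb ES_2\le2H$, and $2H\le27\sqrt n\,W$ as in (6). By (7),
$$u(x)+2\Lambda(g(x)-m)^+\le27\sqrt n\,W.$$
Let $\Lambda\to\infty$. Any limit point of the corresponding policies in the compact set $\Phi$ has the required properties, by continuity.

(b) Take $I=[-\Lambda,\Lambda]$. Then (7) holds with $|g(x)-m|$ in place of the positive part. Lemma 3.1(a) gives $\mathbb E(G^*)^2\le n\,\mathbb ES_2\le2nH$, so $2H\le(16n+4)W$. Let $\Lambda\to\infty$ as before. □

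**Remark 3.5.** (a) Let $f$ be as in Theorem 3.3(a) and put $g=V(\cdot,f)$. Every FPMV-optimal policy for this $g$ satisfies the same bound as $f$.

(b) For fixed $\theta>0$, the mean–standard deviation criterion $V+\theta\sigma$ lies between $\min(1,\theta)\sqrt{V^{(2)}}$ and $\sqrt{(1+\theta^2)V^{(2)}}$. By (5), its worst-case loss has exact order $n^{1/2}$ on $F$ and $n^{1/4}$ on $\Phi$.

## 4. EXAMPLES

Unless stated otherwise, all sojourn times equal $1$ and $\alpha\equiv0$.

The first two examples are assembled from *blocks*. A block has an integer length $L\ge0$, parameters $s>0$, $0<\eta\le\frac12$, $0<\delta<1$ and $0\le q\le1$, and a successor state $e'$ from which the block cannot be reached. Its states are $0,1,\dots,L$ and $*$, and its entrance is $0$. The cost rate is $s$ at $*$ and zero elsewhere. Each state $0,\dots,L$ has the actions *up* and *down*.

- *Up* moves from $i<L$ to $i+1$, and from $L$ to $*$.
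- *Down* at $i\ge1$ moves to $e'$ with probability $\delta$, and otherwise to $i-1$.
- *Down* at $0$ moves to $e'$ with probability $q$, and otherwise to $B$.
- The only action at $*$ moves to $B$ with probability $\eta$, and otherwise to $L$.

From any of its states and under any policy, a block is left within $L+2$ steps with probability at least $\min(\eta,\delta)$. Hence a finite chain of blocks satisfies Assumption 2.1.

Start at $0$. Let $X$ be the number of visits to $*$, let $z:=\mathbb EX$, and let $d$ be the expected number of uses of *down* at $1,\dots,L$. The action *down* is used at $0$ with probability $1-\eta z-\delta d$. So under every policy,
$$P(\text{reach }e')=q(1-\eta z)+(1-q)\delta d.\tag{8}$$

A policy with memory can go up, pay once and come down, which gives $X=1$ and $d\le L$. The next lemma shows that a stationary policy cannot imitate this. Its proof is a form of the series law for resistances [4].

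**Lemma 4.1.** If $L\ge1$, then under every $\varphi\in\Phi$,
$$z^2\le\big(\eta z+(\delta+L^{-2})d\big)\,\mathbb EX^2.\tag{9}$$

*Proof.* Let $b_i$ be the expected number of visits to $*$ starting from $i$. A path from $i-1$ to $*$ passes through $i$, so $b_0\le\dots\le b_L$. Counting pairs of visits gives
$$\mathbb EX^2=z+2z(1-\eta)b_L\ge zb_L.\tag{10}$$

Fix $i\ge1$, and let $d_i$ be the expected number of uses of *down* at $i$. Let $k_i\le\eta z+\delta d$ be the probability of leaving the block from the set $\{i,\dots,L,*\}$. The expected numbers of transitions $i\to i-1$ and $i-1\to i$ are $(1-\delta)d_i$ and $(1-\delta)d_i+k_i$, respectively.

At each transition $i-1\to i$ add the number of later visits to $*$, and at each transition $i\to i-1$ subtract it. The total is $X$. By the Markov property,
$$z=(1-\delta)d_i(b_i-b_{i-1})+k_ib_i\le d_i(b_i-b_{i-1})+(\eta z+\delta d)b_L.$$
Since $\sum_{i=1}^L\sqrt{d_i(b_i-b_{i-1})}\le\sqrt{db_L}$, some $i$ satisfies $d_i(b_i-b_{i-1})\le db_L/L^2$. Use this $i$, multiply by $z$ and apply (10). □

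**Example 4.2.** Fix an integer $K\ge8$. The state $e_7$ has one action, which costs $s_7:=2^{-7}$ and leads to $B$. For $j=8,\dots,K$, take a block with entrance $e_j$, successor $e_{j-1}$ and
$$q=\frac14,\qquad\eta_j=\frac4j,\qquad\delta_j=\frac2{3j^2},\qquad s_j=\frac{6\cdot2^{-j}}j.$$
In the model $\mathcal M_\Phi$ this block has length $L_j=j$, and in the model $\mathcal M_F$ it has length $0$. The models have at most $K^2-2$ and $2K-13$ states outside $B$, respectively.

Let $\pi$ go up in each block until it has visited $*$, and go down afterwards. This requires one bit of memory.

**Proposition 4.3.** Let $n\ge64$. There is a finite model with at most $n$ states outside $B$, a nonnegative cost rate and a constant discount rate $\alpha>0$, together with a state $x_0$, a function $g$ and a policy $\pi$, such that
$$F_g\ne\emptyset,\qquad V(\cdot,\pi)=g,$$
$$\sigma^2(x_0,\varphi)\ge\frac{\sqrt n}{400}\,\big(\sigma^2(x_0,\pi)+g^2(x_0)\big)>0\qquad\forall\varphi\in\Phi.$$
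The same statement holds with $F$ in place of $\Phi$ and $n/600$ in place of $\sqrt n/400$. Both statements also hold with $\alpha\equiv0$.

*Proof.* *Step 1: stationary policies.* We claim that
$$V^{(2)}(e_j,\varphi)\ge4^{-j},\qquad 7\le j\le K,\tag{11}$$
for all $\varphi\in\Phi$ in $\mathcal M_\Phi$ and all $\varphi\in F$ in $\mathcal M_F$. This is clear for $j=7$. Let $j\ge8$. By (8), the probability of reaching $e_{j-1}$ from $e_j$ is
$$P_j=\frac14-\frac zj+\frac d{2j^2}.\tag{12}$$
Costs are nonnegative, so the induction hypothesis gives
$$V^{(2)}(e_j,\varphi)\ge s_j^2\,\mathbb EX^2+4^{1-j}P_j.$$

Consider $\mathcal M_\Phi$. If $d\ge2jz$, then $P_j\ge1/4$ and (11) follows. Otherwise $z>0$ and
$$\eta_jz+(\delta_j+j^{-2})d\le\frac{22z}{3j}\le\frac{9z}j.$$
By (9), $\mathbb EX^2\ge jz/9$, and so $s_j^2\,\mathbb EX^2\ge4^{1-j}z/j$. This compensates for the negative term in (12), and (11) follows again.

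In $\mathcal M_F$, the action *down* gives $P_j=1/4$. The action *up* gives $z=j/4$, and then $s_j^2\,\mathbb EX^2\ge s_j^2z^2\ge4^{-j}$. This proves (11).

*Step 2: the policy $\pi$.* In both models $z=1$ and $d\le j$ under $\pi$. By (12),
$$P_j\le\frac14\Big(1-\frac2j\Big)\le\frac14\Big(\frac{j-1}j\Big)^2.$$
Starting from $e_K$, the state $e_j$ is therefore reached with probability at most $4^{j-K}j^2/K^2$.

Since $s_{j-1}\ge2s_j$, the cost accumulated before $e_j$ is at most $s_j$. So the payment $s_j$ increases the square of the accumulated cost by at most $3s_j^2$. As $s_j\le7\cdot2^{-j}/j$ for all $j\ge7$,
$$V^{(2)}(e_K,\pi)\le3\sum_{j=7}^K4^{j-K}\frac{j^2}{K^2}s_j^2\le\frac{147}K\,4^{-K}.\tag{13}$$
Let $f$ always choose *down*. Since $K\ge8$,
$$V(e_K,f)=4^{7-K}2^{-7}<s_K\le V(e_K,\pi).$$

*Step 3: discounting.* A constant discount rate $\alpha$ changes $R$ by at most $\alpha\tau_B^2\max r$, and $\tau_B$ has geometric tails uniformly over policies. Hence, for all sufficiently small $\alpha\ge0$ and all the stationary policies in (11),
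$$V^{(2)}(e_K,\varphi)\ge\frac K{150}V^{(2)}(e_K,\pi),\qquad V(e_K,f)<V(e_K,\pi).\tag{14}$$

*Step 4: equal means.* Add a state $x_0$ with two actions. Each leads to $e_K$ or to $B$ with probability $1/2$. The first is free and is used by $\pi$. The second is used by $f$, and by (14) its cost rate can be chosen positive and such that $V(x_0,f)=V(x_0,\pi)$. Put $g:=V(\cdot,f)$, and let $\pi$ follow $f$ whenever the initial state is not $x_0$. Then $f\in F_g$ and $V(\cdot,\pi)=g$.

Under a stationary policy started at $x_0$, we have $R=C_0+e^{-\alpha}\chi R'$. Here $\chi$ is a fair Bernoulli variable, $R'$ has the law of the cost from $e_K$, and $C_0,\chi,R'$ are independent. Thus
$$\sigma^2(x_0,\varphi)\ge\tfrac14e^{-2\alpha}V^{(2)}(e_K,\varphi)\ge\frac K{300}V^{(2)}(x_0,\pi),$$
because $V^{(2)}(x_0,\pi)$ is $\frac12e^{-2\alpha}$ times the second moment of $\pi$ in (14).

Finally, take $K=\lfloor\sqrt n\rfloor\ge\frac89\sqrt n$ in $\mathcal M_\Phi$, and $K=\lceil n/2\rceil$ in $\mathcal M_F$. □

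The next example shows that the inequality between the means in Theorem 3.4(a) cannot be replaced by equality, or reversed.

**Example 4.4.** Let $K\ge8$, $L:=K^2$ and $\alpha\equiv0$. Take $\mathcal M_\Phi$ and $\pi$ from Example 4.2, and multiply all cost rates by a constant so that $V^{(2)}(e_K,\pi)=L$. By (11) and (13),
$$V^{(2)}(e_K,\varphi)\ge KL/147\qquad\forall\varphi\in\Phi.$$
Add one block of length $L$, with entrance $x_0$, successor $e_K$ and
$$s=1,\qquad q=0,\qquad\eta=L^{-1},\qquad\delta=L^{-2}.$$
The policy $\pi$ treats this block like the others. There are at most $2K^2$ states outside $B$.

**Proposition 4.5.** Let $n\ge128$ and take $K=\lfloor\sqrt{n/2}\rfloor$ in Example 4.4. Every $\varphi\in\Phi$ with $V(x_0,\varphi)\ge V(x_0,\pi)$ satisfies
$$V^{(2)}(x_0,\varphi)\ge\frac{n^{3/4}}{400}\,V^{(2)}(x_0,\pi).$$

*Proof.* The policy $\pi$ pays exactly $1$ in the new block and reaches $e_K$ with probability at most $1/L$. Hence $V(x_0,\pi)\ge1$ and $V^{(2)}(x_0,\pi)\le4$.

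Let $V(x_0,\varphi)\ge1$, and suppose that $U:=V^{(2)}(x_0,\varphi)\le\sqrt{KL}/40$. Let $X,z,d$ refer to the new block. The state $e_K$ is reached with probability $\delta d$, so $U\ge\delta d\,KL/147$. It follows that
$$\delta d\,U\le\frac{147U^2}{KL}<\frac1{10}.$$
By the Cauchy–Schwarz inequality, the cost incurred from $e_K$ onwards contributes at most $\sqrt{\delta d\,U}<1/2$ to the mean. Therefore $z>1/2$. On the other hand, (9) and $\mathbb EX^2\le U$ give
$$z\le\frac UL+\frac{2\delta d\,U}z\le\frac1{40}+\frac4{10}<\frac12,$$
a contradiction.

Thus $U>K^{3/2}/40$, and the ratio of the second moments exceeds $K^{3/2}/160$. The assertion follows from $K\ge\frac89\sqrt{n/2}$. □

The last example shows that $\alpha\equiv0$ cannot be dropped from Theorem 3.4.

**Example 4.6.** Let $B^c=\{x_0,y,y'\}$, $\alpha\equiv1$ and $0<\varepsilon\le1/2$. The only action at $x_0$ is free and leads to $y$. Its sojourn time is $\ln2$ with probability $\varepsilon$, and $\ln(2/\varepsilon)$ otherwise.

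At $y$, action $a$ leads to $B$. Action $b$ is free, and leads to $y'$ with probability $\varepsilon$ and to $B$ otherwise. The state $y'$ leads to $B$. Choose the cost rates so that, discounted to the arrival at $y$, action $a$ costs $2$ and a visit to $y'$ costs $1/\varepsilon$. Let $\pi$ choose $a$ after the short sojourn and $b$ after the long one.

**Proposition 4.7.** In Example 4.6, some $\varphi\in\Phi$ has $V(x_0,\varphi)=V(x_0,\pi)$. Every $\varphi\in\Phi$ with $V(x_0,\varphi)\le V(x_0,\pi)$ satisfies
$$V^{(2)}(x_0,\varphi)\ge\frac1{15\varepsilon}V^{(2)}(x_0,\pi).$$

*Proof.* We have $2V(x_0,\pi)=\varepsilon(3-\varepsilon)$ and $4V^{(2)}(x_0,\pi)\le5\varepsilon$. If $t=\varphi(b|y)$, then
$$2V(x_0,\varphi)=\varepsilon(2-\varepsilon)(2-t),\qquad4V^{(2)}(x_0,\varphi)\ge t.$$
The means are equal at $t_0=(1-\varepsilon)/(2-\varepsilon)\ge1/3$, and $V(x_0,\varphi)\le V(x_0,\pi)$ requires $t\ge t_0$. □

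## 5. THE CASES OF DTMDPS AND CTMDPS

Both kinds of process are special cases of (1); see [7, Section 5]. So the upper bounds of Section 3 apply to them, with randomization performed at jump epochs. The lower bounds of Propositions 4.3 and 4.5 also persist.

**Case 1. DTMDPs.** The models in these propositions have unit sojourn times and are already DTMDPs. In the discounted version of Proposition 4.3, the one-step discount factor is a constant sufficiently close to $1$, depending on $n$.

**Case 2. CTMDPs.** Replace the unit sojourn times by independent exponential times of mean $1$. No state outside $B$ jumps to itself, so the result is a CTMDP. The policies being compared do not use the sojourn times. For $\alpha\equiv0$, conditionally on the sequence of states and actions, the new cost has mean $R$ and second moment
$$R^2+\sum_kc_k^2\in[R^2,2R^2].$$
Means are therefore unchanged, the second moments of stationary policies do not decrease, and that of $\pi$ at most doubles. Steps 3 and 4 of the proof of Proposition 4.3 apply as before. Both propositions thus hold with their constants halved.

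## 6. CONCLUDING REMARKS

In finite models with nonnegative costs, the second moment obtained from the FPMV problem of [7] can exceed the optimum by a factor of order $n$, whichever mean function is prescribed. For the best mean function it never exceeds the optimum by a larger order. Randomization reduces the worst loss to exactly the order $\sqrt n$. In undiscounted models it does so without increasing the mean cost.

One case remains open. For randomized stationary policies that must reproduce the mean exactly at a given initial state of an undiscounted model, we have located the worst loss only between the orders $n^{3/4}$ and $n$.

## REFERENCES

[1] D. Aldous and L. Shepp: The least variable phase type distribution is Erlang. Comm. Statist. Stochastic Models *3* (1987), 467–473.

[2] D. P. Bertsekas and J. N. Tsitsiklis: Neuro-Dynamic Programming. Athena Scientific, Belmont 1996.

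[3] T. Björk and A. Murgoci: A theory of Markovian time-inconsistent stochastic control in discrete time. Finance Stoch. *18* (2014), 545–592.

[4] P. G. Doyle and J. L. Snell: Random Walks and Electric Networks. Mathematical Association of America, Washington 1984.

[5] X. P. Guo, X. X. Huang, and Y. Zhang: On the first passage g-mean variance optimality for discounted continuous-time Markov decision processes. SIAM J. Control Optim. *53* (2015), 1406–1424.

[6] X. P. Guo, L. E. Ye, and G. Yin: A mean-variance optimization problem for discounted Markov decision processes. European J. Oper. Res. *220* (2012), 423–429.

[7] X. X. Huang and Y. H. Huang: Mean-variance optimality for semi-Markov decision processes under first passage criteria. Kybernetika *53* (2017), 59–81.

[8] D. A. Iancu, M. Petrik, and D. Subramanian: Tight approximations of dynamic risk measures. Math. Oper. Res. *40* (2015), 655–682.

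[9] S. Kakutani: A generalization of Brouwer's fixed point theorem. Duke Math. J. *8* (1941), 457–459.

[10] P. Mandl: On the variance in controlled Markov chains. Kybernetika *7* (1971), 1–12.

[11] S. Mannor and J. N. Tsitsiklis: Mean-variance optimization in Markov decision processes. In: Proc. ICML 2011, pp. 177–184. Full version: arXiv:1104.5601.

[12] H. M. Markowitz: Portfolio Selection: Efficient Diversification of Investments. Wiley, New York 1959.

[13] J. Piribauer, O. Sankur, and C. Baier: The variance-penalized stochastic shortest path problem. In: Proc. ICALP 2022. Full version: arXiv:2204.12280.

[14] A. Ruszczyński: Risk-averse dynamic programming for Markov decision processes. Math. Program. *125* (2010), 235–261.

[15] M. J. Sobel: The variance of discounted Markov decision processes. J. Appl. Probab. *19* (1982), 794–802.

[16] X. Wu and X. P. Guo: First passage optimality and variance minimisation of Markov decision processes with varying discount factors. J. Appl. Probab. *52* (2015), 441–456.
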